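\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\vv}{\mathbf v}
\newcommand{\vu}{\mathbf u}
\newcommand{\vw}{\mathbf w}
\newcommand{\PP}{\mathcal P}
\newcommand{\N}{\mathcal N}
\newcommand{\VK}{\mathcal V^{K}}
\newcommand{\VKM}{\mathcal V^{K-1}}
\newcommand{\E}{\mathbb E}

\title{\textbf{A Short Proof of the AUC-spec Guarantee via Stationarity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based semi-supervised learning combines a few labels with the geometry of many unlabeled points. The AUC-spec method of Katz and Jaffe does so by seeking a vector that is smooth on the graph and ranks the positive labeled points above the negative ones. Their main theorem states that, in a product-manifold model with $n$ points, on the order of $K^2\log n$ labels align the optimizer with the $K$-th Laplacian eigenvector, which separates the classes. We give a short proof from one first-order condition and one variance computation, with no covering argument and no exponential tail bound. The proof also yields more. The bound holds at every stationary point, and with $\ell$ labels its remainder is of order $K/\ell$, independently of $n$. An example shows that this dependence on $\ell$ is optimal.
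\end{abstract}

\section{Introduction}

In many learning problems, observations are plentiful and labels are rare. Graph-based methods for semi-supervised learning (SSL) connect similar observations and look for a predictor that varies slowly along the edges. Two classical choices are to interpolate the labels harmonically \cite{zhu} and to fit them with the leading eigenvectors of the graph Laplacian \cite{belkin}.

Katz and Jaffe \cite{kj} proposed AUC-spec, which rewards the correct ordering of the labeled points through a smoothed Area Under the ROC Curve (AUC). They analyze it in a model where the $K$-th eigenvector determines the classes and the earlier eigenvectors carry no information about them. Their main result \cite[Theorem 4.2]{kj} is a lower bound on the inner product between that eigenvector and the optimizer.

Their argument compares the value of the objective at these two vectors. It controls the uninformative directions by Hoeffding's inequality for sampling without replacement, an $\epsilon$-net and a union bound. Here we instead rotate the optimizer toward the separating eigenvector and use the fact that the derivative of the objective vanishes. Our contributions are as follows: (i) We give an elementary, self-contained proof of the theorem, consisting of Lemma~\ref{lem:gap} and Appendix~\ref{app:proof}. (ii) The same proof covers all stationary points and requires only that the number of labels grow faster than $K$. (iii) We show that our remainder has the correct order in the number of labels.

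\subsection{Related work: linear losses and product manifolds}

The model and the theorem are due to \cite{kj}, whose proof is the only earlier one we know of. We retain two of its ingredients: the decomposition of a vector into a separating and an uninformative part, and the entrywise bound on unit vectors in the leading eigenspace. For the spectral structure of product manifolds, see \cite{zhang}.

The other ideas also have precedents. Van Rooyen, Menon and Williamson \cite{unhinged} showed that a smooth convex loss acts like a linear one when the scores are small, so that its optimizer is governed by the class means. Our treatment of the sigmoid follows the same principle. Controlling a linear functional on a Euclidean ball through a second moment is standard in bounds on Rademacher complexity \cite{bm}. Deducing a small angle from a small residual is in the spirit of Davis and Kahan \cite{dk}. We do not use any result of these papers in the proofs.

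\subsection{Problem setting and preliminaries}

Let $L=D-W$ be the unnormalized Laplacian of a connected weighted graph on $n$ nodes. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenvectors $\vv_1,\vv_2,\dots$, where $\vv_1$ is constant. We write $\VK$ for the span of $\vv_1,\dots,\vv_K$.

Every node has a class $y_i\in\{0,1\}$. The labeled points form a set $\PP$ of $\ell/2$ positive nodes and a set $\N$ of $\ell/2$ negative nodes. (In \cite{kj} the number of labels is also called $L$.) We denote the average over labeled pairs by
\[
\langle a_{ij}\rangle=\frac4{\ell^2}\sum_{i\in\PP,\,j\in\N}a_{ij}.
\]
For $\gamma>0$ and $\sigma(x)=1/(1+e^{-x})$, the problem analyzed in \cite{kj} is
\begin{equation}\label{eq:objective}
\text{minimize}\quad J(\vv)=\vv^TL\vv-\gamma\,\langle\sigma(v_i-v_j)\rangle
\quad\text{over }\vv\in\VK,\ \|\vv\|=1 .
\end{equation}
A unit vector $\hat\vv\in\VK$ is \emph{stationary} if the derivative of $J$ at $\hat\vv$ vanishes in every direction $\vw\in\VK$ orthogonal to $\hat\vv$. Every minimizer is stationary.

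\section{The product-manifold model}

\paragraph{Properties and assumptions.}
The observations lie on a product of two manifolds with latent parameters $\theta^{(1)}$ and $\theta^{(2)}$, the first of which is a scalar. As in \cite{kj}, the geometry enters through two properties, which are taken as hypotheses.
\begin{itemize}
\item[I] The entries of $\vv_K$ increase with $\theta^{(1)}$.
\item[II] For $k<K$, the entries of $\vv_k$ are independent of those of $\vv_K$.
\end{itemize}
The theorem has two further assumptions.
\begin{itemize}
\item[(i)] Node $i$ is positive exactly when $\theta_i^{(1)}\ge0$. The sets $\PP$ and $\N$ are independent, uniformly random subsets of size $\ell/2$ of the two classes.
\item[(ii)] There is a constant $C$ such that $|(\vv_k)_i|\le C/\sqrt n$ for all $i$ and all $k\le K$.
\end{itemize}
We regard the graph as fixed, so that II refers to the entries at a uniformly random node, and probabilities refer to the choice of $\PP$ and $\N$. Appendix~\ref{app:indep} shows that the same proof applies when II is understood with respect to the random data, or only in the limit $n\to\infty$.

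By I and (i), the positive class is $\{i:(\vv_K)_i\ge\tau\}$ for some $\tau$. Let $m_k$ be the mean of $\vv_k$ over the positive class minus its mean over the negative class. Property II gives
\begin{equation}\label{eq:zero}
m_1=\dots=m_{K-1}=0 .
\end{equation}
In contrast, $m_K$ cannot be small.

\begin{lemma}\label{lem:gap}
We have $m_K\ge 1/(C\sqrt n)$.
\end{lemma}
\begin{proof}
Put $f_i=(\vv_K)_i$. Since $\vv_K$ separates the classes, $K\ge2$ and $\sum_if_i=0$. Hence
\[
1=\sum_i f_i(f_i-\tau)\le\frac C{\sqrt n}\sum_i|f_i-\tau|\le C\sqrt n\,m_K .
\]
The last inequality holds because $m_K$ is the sum of the two class averages of $|f_i-\tau|$, and each class has at most $n$ nodes.
\end{proof}

\paragraph{The guarantee.}
Following \cite{kj}, define the linear functional $\Delta$ and the number $\kappa$ by
\[
\Delta(\vv)=\langle v_i-v_j\rangle,
\qquad
\big\langle\sigma\big((\vv_K)_i-(\vv_K)_j\big)\big\rangle=\tfrac12+\kappa\,\Delta(\vv_K).
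\]
All the differences $(\vv_K)_i-(\vv_K)_j$ are positive, and $\sigma(x)\le\frac12+\frac x4$ for $x\ge0$. Thus $\Delta(\vv_K)>0$ and $4\kappa\le1$. We prove the next theorem in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Assume I, II, (i) and (ii), and let $0<\delta<1$. With probability at least $1-\delta$, every stationary point $\hat\vv$ of \eqref{eq:objective} satisfies
\begin{equation}\label{eq:main}
|\hat\vv^T\vv_K|\ \ge\ 1-\frac{4\lambda_K}{\gamma\Delta(\vv_K)}-\frac{36\,C^4K}{\delta\,\ell}.
\end{equation}
In particular, suppose that $\ell/K\to\infty$, as is the case when $n\to\infty$ and $\ell$ is of order $K^2\log n$. Then, with probability tending to $1$, every minimizer satisfies
\begin{equation}\label{eq:kj}
|\hat\vv^T\vv_K|\ \ge\ 4\kappa-\frac{4\lambda_K}{\gamma\Delta(\vv_K)}-o(1).
\end{equation}
\end{theorem}

Eq.~\eqref{eq:kj} is Theorem 4.2 of \cite{kj}. There, the sufficient number of labels is written $\mathcal O(K^2\log n)$ and the remainder is written $o(\ell)$. Since the left side is at most $1$, the informative statement is that the remainder tends to zero, and this is what we prove. Eq.~\eqref{eq:main} strengthens it in three ways: (i) The leading term is $1$ in place of $4\kappa$. (ii) The number of labels needed for a given remainder and confidence is linear in $K$ and does not depend on $n$. (iii) There is no need to find a global minimum of the non-convex problem \eqref{eq:objective}.

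\paragraph{Size of the remainder, an illustrative example.}
Consider the discrete rectangle $\{1,\dots,3q\}\times\{1,\dots,2q\}$, with unit weights between nearest neighbors, so that $n=6q^2$. Its first two non-constant eigenvectors are
\[
(\vv_2)_{(a,b)}=\sqrt{\tfrac2n}\,\cos\frac{\pi(a-\frac12)}{3q},
\qquad
(\vv_3)_{(a,b)}=\sqrt{\tfrac2n}\,\cos\frac{\pi(b-\frac12)}{2q},
\]
and $\lambda_3=2-2\cos\frac{\pi}{2q}=\mathcal O(1/n)$. With $\theta^{(1)}=q+\frac12-b$, the four hypotheses hold exactly for $K=3$ and $C=\sqrt2$.

\begin{proposition}\label{prop:sharp}
In this example, fix $\gamma>0$ and let $\ell\to\infty$ with $\ell=o(\sqrt n)$. For all large $n$, with probability at least $1/2$, every minimizer satisfies
\[
|\hat\vv^T\vv_3|\le4\kappa-\frac{4\lambda_3}{\gamma\Delta(\vv_3)}-\frac1{50\,\ell}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Thus the order $1/\ell$ in \eqref{eq:main} cannot be improved under these hypotheses. In particular, they do not imply the smaller remainder of order $1/(\ell\sqrt n)$ that appears in the last line of the proof in \cite{kj}, though not in the statement of the theorem. That line omits a division by $\Delta(\vv_K)$, which is of order $n^{-1/2}$. Lemma~\ref{lem:gap} supplies the lower bound needed for this division.

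\section{Conclusion and future work}

The guarantee for AUC-spec rests on two facts. The slope of the sigmoid is nearly constant over the labeled pairs, and the labeled class means are close to the true ones in mean square. Using only a second moment costs a factor $1/\delta$ in \eqref{eq:main}, which does not affect \eqref{eq:kj}. As in \cite{kj}, the result concerns the problem restricted to $\VK$. It would be useful to have a comparable guarantee for the iteration used in practice, whose iterates need not stay in this subspace.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Set $R=C\sqrt{K/n}$ and $\eta=2R/\sqrt{\delta\ell}$. By (ii) and Cauchy--Schwarz, the entries of any vector in $\VK$ of norm at most $1$ are bounded by $R$ in absolute value. Randomness enters only through the following lemma.

\begin{lemma}\label{lem:var}
With probability at least $1-\delta$, we have $\Delta(\vv_K)\ge m_K-\eta$ and $|\Delta(\vu)|\le\eta$ for every unit vector $\vu\in\VKM$.
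\end{lemma}
\begin{proof}
The variable $\Delta(\vv_k)$ has mean $m_k$. It is the difference of two independent averages, each of $\ell/2$ entries bounded by $C/\sqrt n$. Distinct draws without replacement have nonpositive covariance, so its variance is at most $4C^2/(n\ell)$. By \eqref{eq:zero},
\begin{equation}\label{eq:var}
\E\Big[\sum_{k<K}\Delta(\vv_k)^2+\big(\Delta(\vv_K)-m_K\big)^2\Big]\le\frac{4R^2}{\ell}=\delta\eta^2 .
\end{equation}
By Markov's inequality, the bracket is at most $\eta^2$ with probability at least $1-\delta$. Both claims follow, the second by Cauchy--Schwarz.
\end{proof}

We now work on this event. Put
\[
t=\frac{4\lambda_K}{\gamma\Delta(\vv_K)},\qquad \epsilon=3C\sqrt n\,\eta ,
\]
so that the right side of \eqref{eq:main} is $1-t-\epsilon^2$. We may assume $\epsilon<1$, since otherwise there is nothing to prove. Lemmas~\ref{lem:gap} and~\ref{lem:var} then give
\begin{equation}\label{eq:signal}
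\Delta(\vv_K)\ge 3\eta/\epsilon-\eta\ge2\eta/\epsilon .
\end{equation}
Let $\hat\vv$ be stationary. The proof takes two steps.

\begin{itemize}
\item \textbf{Step 1: the first-order condition.}
Let $\vw\in\VK$ be orthogonal to $\hat\vv$, with $\|\vw\|\le1$. Stationarity reads
\[
\big\langle4\sigma'(\hat v_i-\hat v_j)\,(w_i-w_j)\big\rangle=\frac8\gamma\,\vw^TL\hat\vv .
\]
We have $0\le1-4\sigma'(x)=\tanh^2(x/2)\le x^2/4$, and
\[
\Big\langle\frac{(\hat v_i-\hat v_j)^2}4\Big\rangle
\le\Big\langle\frac{\hat v_i^2+\hat v_j^2}2\Big\rangle
=\frac1\ell\sum_{i\in\PP\cup\N}\hat v_i^2\le\frac1\ell .
\]
Since $|w_i-w_j|\le2R$, replacing $4\sigma'$ by $1$ changes the first average by at most $2R/\ell$. Therefore
\begin{equation}\label{eq:first}
|\Delta(\vw)|\le\frac8\gamma\,|\vw^TL\hat\vv|+\frac{2R}{\ell}.
\end{equation}

\item \textbf{Step 2: rotation toward $\vv_K$.}
Choose a unit vector $\vu\in\VKM$ and $\phi\in[0,\pi]$ such that $\hat\vv=\cos\phi\,\vv_K+\sin\phi\,\vu$. Take
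\[
\vw=\sin\phi\,\vv_K-\cos\phi\,\vu ,
\]
and write $s=\sin\phi$ and $c=|\cos\phi|=|\hat\vv^T\vv_K|$. Lemma~\ref{lem:var} gives $\Delta(\vw)\ge s\Delta(\vv_K)-\eta$. Since $0\le\vu^TL\vu\le\lambda_K$, we also have $|\vw^TL\hat\vv|=sc\,(\lambda_K-\vu^TL\vu)\le sc\,\lambda_K$. Insert these bounds in \eqref{eq:first} and divide by $\Delta(\vv_K)$. Using $2R/\ell\le\eta$ and \eqref{eq:signal}, we get
\[
s\le2tsc+\epsilon .
\]
Hence $s^2-\epsilon^2\le2s(s-\epsilon)\le4ts^2c$. As $s^2=(1-c)(1+c)$, dividing by $1+c$ yields
\[
1-c\le4c(1-c)\,t+\epsilon^2\le t+\epsilon^2 .
\]
\end{itemize}

This proves \eqref{eq:main}. For \eqref{eq:kj}, take $\delta=\sqrt{K/\ell}$ and recall that $4\kappa\le1$. \qed

\section{Additional results}

Neither part of this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Other forms of property II}\label{app:indep}

Property II was used only in \eqref{eq:var}. Suppose that we drop it, keep I, (i) and (ii), and put $B=n\sum_{k<K}m_k^2$. The expectation in \eqref{eq:var} is then at most $4R^2/\ell+B/n$. With $\eta^2=(4R^2/\ell+B/n)/\delta$, the rest of Appendix~\ref{app:proof} is unchanged, and \eqref{eq:main} holds with the remainder
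\begin{equation}\label{eq:bias}
\frac1\delta\Big(\frac{36\,C^4K}{\ell}+9C^2B\Big).
\end{equation}
If the graph is random, we may either condition on it, or average \eqref{eq:var} over it and replace $B$ by $\E B$. This covers two further readings of II for data drawn independently from the product manifold. Below, $n_+,n_-\ge\ell/2$ are the class sizes.

\paragraph{Independence over the data.}
Suppose that $\vv_1,\dots,\vv_{K-1}$ are independent of the vector of classes, which is how II is used in Step 3 of the proof in \cite{kj}. Given these eigenvectors and $n_+$, the positive class is a uniformly random set of size $n_+$. We have $m_1=0$. For $2\le k<K$, the vector $\vv_k$ has sum $0$ and norm $1$, so its sum $S$ over the positive class has conditional second moment $n_+n_-/(n(n-1))$. Since $m_k=S\,(1/n_++1/n_-)$, the conditional second moment of $m_k$ is
\[
\frac1{n-1}\Big(\frac1{n_+}+\frac1{n_-}\Big)\le\frac8{n\ell}.
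\]
Thus $\E B\le8K/\ell$. As $C\ge1$, Theorem~\ref{thm:main} holds with $108$ in place of $36$.

\paragraph{Independence in the limit.}
Suppose that $K$ is fixed and both classes have positive probability. Suppose also that $\VKM$ has an orthonormal basis whose vectors differ from $n^{-1/2}\big(g_k(\theta^{(2)}_i)\big)_{i\le n}$ by errors $\mathbf e_k$, where the $g_k$ are fixed bounded functions and $\|\mathbf e_k\|\to0$ in probability. The value of $B$ is the same in every orthonormal basis of $\VKM$, so we may compute it in this one.

The classes are independent of $\theta^{(2)}$, so the difference between the class means of $g_k$ tends to $0$ by the law of large numbers. By Cauchy--Schwarz, the error $\mathbf e_k$ changes $\sqrt n\,m_k$ by at most $\big(\sqrt{n/n_+}+\sqrt{n/n_-}\big)\|\mathbf e_k\|$, which also tends to $0$. Hence $B\to0$ in probability. Conditioning on the graph and taking $\delta=\sqrt{K/\ell+B}$ in \eqref{eq:bias} gives \eqref{eq:kj} whenever $\ell\to\infty$.

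\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Let $s$, $c$ and $t$ be as in Appendix~\ref{app:proof}, where now $R=\sqrt{6/n}$. Apply \eqref{eq:first}, which holds for every choice of labeled points, to $\vw=\vv_2-(\hat\vv^T\vv_2)\hat\vv$. We have $|\hat\vv^T\vv_2|\le s$, $|\Delta(\hat\vv)|\le2R$ and $|\vw^TL\hat\vv|\le\lambda_3$. Therefore
\[
|\Delta(\vv_2)|\le2Rs+8\lambda_3/\gamma+2R/\ell .
\]
For $X=\frac12\sqrt{n\ell}\,\Delta(\vv_2)$, this gives $|X|\le\sqrt{6\ell}\,s+o(1)$.

In each class, the entries of $\sqrt n\,\vv_2$ are bounded, with mean $0$ and variance $1$. Both classes have $n/2$ nodes and $\ell=o(\sqrt n)$, so sampling with replacement produces no repetition with probability tending to $1$. The central limit theorem for bounded independent summands thus shows that $X$ converges in distribution to a standard normal variable. In particular, $\Pr(|X|\ge0.6)$ tends to a limit greater than $0.54$. On this event, for large $n$, we have $\sqrt{6\ell}\,s\ge\frac12$, and so
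\[
1-c\ge\frac{s^2}2\ge\frac1{48\,\ell}.
\]

It remains to compare $4\kappa-t$ with $1$. The differences $(\vv_3)_i-(\vv_3)_j$ over labeled pairs lie in $[0,2\sqrt{2/n}]$, where $4\sigma'\ge1-2/n$. Hence $4\kappa\ge1-2/n$. Lemmas~\ref{lem:gap} and~\ref{lem:var}, with $\delta=\ell^{-1/2}$, give $\Delta(\vv_3)\ge1/(2\sqrt n)$ with probability tending to $1$. In that case $t=\mathcal O(n^{-1/2})$, and $4\kappa-t\ge1-o(1/\ell)$. For large $n$ the two events hold together with probability at least $1/2$, and then $c\le4\kappa-t-1/(50\ell)$. \qed

\end{document}
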